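# One gradient per sample costs a logarithm: optimal rates for strongly concave min-max problems with a convex value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Shen, Ying and Yuan reduced AUC maximization with a general loss to a nonconvex stochastic min-max problem whose value function is convex. From this structure they obtained global convergence at the rate $N^{-1/8}$ in the number $N$ of samples. We determine the best rate that the structure allows. We consider problems with a convex value function that are $\gamma$-weakly convex in the model parameter and $\mu$-strongly convex-concave in the auxiliary variables. The domains have radius $R$ and unrestricted dimension, the stochastic gradients are bounded by $M$, and $0<\mu\le\gamma\le M/R$. For algorithms that observe one stochastic gradient per sample, the optimal worst-case error for large $N$ is, up to absolute constants,
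$$MR\sqrt{\gamma/\mu}\;\frac{\log N}{\sqrt N}.$$
The lower bound holds for randomized algorithms, even with Lipschitz gradients and additive noise. If the sample gradients are Lipschitz and each sample may be evaluated at two points, the optimal rate becomes $N^{-1/2}$. The lower bound concerns black-box algorithms for this class, and does not apply to algorithms specific to AUC.

*Key words and phrases.* Stochastic min-max optimization, AUC maximization, oracle complexity, multilevel Monte Carlo.

## 1. Introduction

The AUC risk is an expectation over pairs of examples. For the least square loss, Ying, Wen and Lyu [22] rewrote it as a convex-concave saddle point problem over single examples. Yang, Shen, Ying and Yuan [21] treated a general convex loss by replacing it with a Bernstein polynomial. Their min-max objective is only weakly convex, but eliminating its auxiliary variables leaves a convex function of the model parameter. This is enough for their algorithm SAUC to converge globally. Their Theorem 3.1 bounds the mean squared excess risk by $\mathcal O(T^{-1/2})$ after about $T^2/2$ samples, which gives excess risk $\mathcal O(N^{-1/8})$ after $N$ samples. They ask for faster rates, and point to the size of the weak convexity parameter as an obstacle.

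Better bounds follow from work on stationary points. Weakly convex, strongly concave problems admit $\widetilde{\mathcal O}(\varepsilon^{-4})$ sample bounds [16, 19]. For a convex value function on a bounded set these give a rate of about $N^{-1/4}$. The same exponent is obtained in [7] for bilevel problems with a convex objective. The lower bounds in [11, 23, 24] address stationarity without assuming a convex value function. With that assumption, we know of no lower bound beyond the classical $N^{-1/2}$ of convex optimization [13].

Multilevel Monte Carlo [6] suggests that $N^{-1/2}$ can be reached up to a logarithm. It has been applied to proximal points in [3] and to biased gradient oracles in [8, 15]. In the borderline case where accuracy $\eta$ costs $\eta^{-2}$, which is the case arising here, multilevel estimators lose a squared logarithm in cost. One might expect this loss to be an artifact of the method.

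In this paper we show that it is not. For algorithms that, like SAUC, observe one gradient per sample, we determine the sample complexity of the class up to absolute constants. It is the classical $M^2R^2/\varepsilon^2$ multiplied by $\gamma/\mu$ and by a squared logarithm. We also show that a second gradient per sample removes the logarithm when the sample gradients are Lipschitz. A separation between these two kinds of access is known for finding stationary points [2]; here it occurs for the minimization of a convex function.

Our main contribution is the lower bound. The matching algorithm combines the estimators of [3, 6] with the accelerated method of [10]. The two-query algorithm uses the recursive estimator of [5, 14], whose relatives give $\varepsilon^{-2}$ bounds for convex compositional problems [9].

## 2. Min-max formulation with a convex value function

Let $u=(w,a,\alpha)\in\Omega=W\times A\times\mathcal A$. Each factor is a compact convex set of arbitrary finite dimension that contains the origin and lies in the Euclidean ball of radius $R$ about it. Let $F(\cdot\,;z)$ be continuously differentiable, and put
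$$\phi(u)=\mathbb E_z[F(u;z)],\qquad f(w)=\min_{a\in A}\max_{\alpha\in\mathcal A}\phi(w,a,\alpha),\qquad f^*=\min_{w\in W}f(w).$$
Throughout, $0<\mu\le\gamma\le M/R$. We use the following assumptions.

- **(A1)** For every $z$, the function $F(u;z)+\frac\gamma2\|w\|^2-\frac\mu2\|a\|^2+\frac\mu2\|\alpha\|^2$ is convex in $(w,a)$ and concave in $\alpha$.
- **(A2)** The value function $f$ is convex on $W$.
- **(A3)** $\|\nabla F(u;z)\|\le M$ for all $u\in\Omega$ and all $z$.
- **(A4)** For every $z$, the gradient $\nabla F(\cdot\,;z)$ is $L$-Lipschitz on $\Omega$.

**The motivating example.** For a Bernstein polynomial of degree $m$, the formulation of [21] has $a=(a_+,a_-)$ and
$$F=\frac{-\|\alpha\|^2+2\alpha^\top(e^++e^-)+\|a_+\|^2-2a_+^\top e^++\|a_-\|^2-2a_-^\top e^-}{2(m+1)},\tag{2.1}$$
where $e^\pm=e^\pm(w,z)$ are polynomials in $w$ with bounded coefficients. Its Hessians in $a$ and $\alpha$ are $\pm I/(m+1)$. A Schur complement therefore gives (A1) with $\mu=1/(2(m+1))$ and $\gamma$ large enough. Assumption (A2) holds because Bernstein polynomials preserve convexity, and (A3) and (A4) hold by boundedness.

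**Algorithms.** An algorithm knows $\Omega$ and the constants, but not $F$ or the law of $z$. It may be randomized and adaptive.

- A *one-query algorithm* chooses $u_t\in\Omega$ at step $t$ and receives $\nabla F(u_t;z_t)$ for a fresh sample $z_t$.
- A *two-query algorithm* chooses two points and receives both gradients for the same fresh sample.

The output is a point $\widehat w\in W$, and the *error* is $\mathbb E[f(\widehat w)]-f^*$. SAUC is a one-query algorithm.

### 2.1. Main results

For $\varepsilon>0$, define
$$\kappa=\frac{\gamma R^2}{\varepsilon},\qquad \tau=\kappa\sqrt{\frac\mu\gamma},\qquad N_\varepsilon=\frac\gamma\mu\cdot\frac{M^2R^2}{\varepsilon^2}\cdot\log^2(1+\tau).$$

**Theorem 2.1.** *There are absolute constants $c,C,\kappa_0>0$ such that the following hold whenever $0<\mu\le\gamma\le M/R$ and $\kappa\ge\kappa_0$.*

*(i) There is a one-query algorithm that uses at most $CN_\varepsilon$ samples and has error at most $\varepsilon$ on every problem satisfying (A1)–(A3).*

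*(ii) Every one-query algorithm that uses at most $cN_\varepsilon$ samples has error greater than $\varepsilon$ on some problem satisfying (A1)–(A4) with $L=C\gamma$. In this problem $A=\{0\}$ and $F(u;z)=\phi(u)+\langle z,u\rangle$. Its dimension depends on $\varepsilon$ and the other parameters.*

Solving for $\varepsilon$ shows that, for fixed parameters and large $N$, the optimal error is of order $MR\sqrt{\gamma/\mu}\,\log N/\sqrt N$.

**Theorem 2.2.** *For $0<\varepsilon\le1$, there is a two-query algorithm that uses at most $C'\varepsilon^{-2}$ samples and has error at most $\varepsilon$ on every problem satisfying (A1)–(A4). The constant $C'$ depends only on $\gamma,\mu,L,M,R$.*

The order $\varepsilon^{-2}$ is necessary even for linear $F$ [13]. So on the class (A1)–(A4) with $L=C\gamma$, the optimal rate is $\log N/\sqrt N$ with one query and $1/\sqrt N$ with two.

**Scope.** For (2.1) with fixed $m$, the theorems improve the rate $N^{-1/8}$ of [21] to $\log N/\sqrt N$ and $N^{-1/2}$, respectively. Part (ii) shows that no one-query algorithm can do better on the basis of (A1)–(A4) alone. In particular, no adaptive choice of the proximal parameter removes the worst-case factor $\sqrt{\gamma/\mu}$.

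Part (ii) is not a lower bound for AUC maximization itself, where pairing consecutive examples gives the rate $N^{-1/2}$ [20]. Nor do we improve the dependence on $m$ in [21].

## 3. Algorithm and convergence analysis

In this section we prove Theorem 2.1(i). For $y\in W$, let
$$f_\gamma(y)=\min_{w\in W}\{f(w)+\gamma\|w-y\|^2\},$$
and let $p(y)$ be the minimizer. By (A2), the Moreau envelope $f_\gamma$ is convex, and its gradient $\nabla f_\gamma(y)=2\gamma(y-p(y))$ is $2\gamma$-Lipschitz. Also $f_\gamma\ge f^*$, with equality at any minimizer $w^*$ of $f$.

By (A1), the function $\Phi_y(u)=\phi(u)+\gamma\|w-y\|^2$ is strongly convex-concave. The $w$-component of its saddle point $u^*(y)$ is $p(y)$. By (A3), its stochastic gradients have norm at most $M+4\gamma R\le5M$.

We need two standard lemmas, which are proved in Part A of the Appendix.

**Lemma 3.1.** *For $y\in W$ and $\delta>0$, there is a one-query procedure $\mathrm{Prox}(y,\delta)$ whose output satisfies $\gamma\,\mathbb E\|\mathrm{Prox}(y,\delta)-p(y)\|^2\le\delta$. The number of samples it uses is*
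$$T(\delta)=\Big\lceil\min\Big\{\frac{100M^2}{\mu\delta},\ \frac{784M^2R^2}{\delta^2}\Big\}\Big\rceil.$$

Given vectors $g_k$, the accelerated iteration of [10] starts from $x_0=s_0=0$ and, with $\theta_k=2/(k+1)$, sets
$$\begin{aligned}
y_k&=(1-\theta_k)x_{k-1}+\theta_ks_{k-1},\\
s_k&=\mathbf{Proj}_W\big(s_{k-1}-\tfrac{k}{8\gamma}g_k\big),\\
x_k&=(1-\theta_k)x_{k-1}+\theta_ks_k.
\end{aligned}\tag{3.1}$$

**Lemma 3.2.** *With $e_k=g_k-\nabla f_\gamma(y_k)$, the iterates (3.1) satisfy*
$$\frac{K(K+1)}2\,[f_\gamma(x_K)-f^*]\le4\gamma R^2+\sum_{k=1}^K\Big[k\langle e_k,w^*-s_{k-1}\rangle+\frac{k^2}{8\gamma}\|e_k\|^2\Big].$$

We also use the following result of [12, Section 3.1]; see also [21, Lemma 3.2]. For a convex-concave function on a set of diameter $\mathcal O(R)$ with stochastic gradients of norm $\mathcal O(M)$, averaged stochastic descent-ascent has expected duality gap $\mathcal O(MR/\sqrt T)$ after $T$ steps. The output $(\widehat w,\widehat a,\widehat\alpha)$ of this method on $\Phi_y$ satisfies
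$$f(\widehat w)\le\max_\alpha\Phi_y(\widehat w,\widehat a,\alpha)\le f_\gamma(y)+\text{duality gap}.$$
Hence $\mathcal O(M^2R^2/\varepsilon^2)$ samples turn $y$ into a point $\widehat w$ with $\mathbb E f(\widehat w)\le f_\gamma(y)+\varepsilon/2$. We call this the *final step*.

Let $K=4^J$ be the least power of four with $K^2\ge68\kappa$. For $0\le j\le J$, put
$$\delta_j=\frac{\gamma R^2}{K^34^j},\quad T_j=T(\delta_j),\quad S=\sum_{j=0}^J\sqrt{\delta_jT_j},\quad \omega_j=\frac{\sqrt{\delta_jT_j}}S,\quad \pi_j=\min\Big\{1,\frac{\delta_j}{\omega_j\delta_0}\Big\}.$$

---

**Algorithm 1** Multilevel proximal method

1. Draw independent $B_{k,j}\sim\mathrm{Bernoulli}(\pi_j)$ for $1\le k\le K$ and $1\le j\le J$. These determine the cost of line 2. Redraw them until this cost is at most $4S^2/\delta_J$.
2. Run (3.1) for $k=1,\dots,K$ with
$$g_k=\widehat g_0+\sum_{j=1}^J\frac{B_{k,j}}{\pi_j}(\widehat g_j-\widehat g_{j-1}),\qquad \widehat g_j=2\gamma\big(y_k-\mathrm{Prox}(y_k,\delta_j)\big),$$
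computing only those $\widehat g_j$ that are needed.
3. Apply the final step at $x_K$ and output $\widehat w$.

---

*Proof of Theorem 2.1(i).* First omit the redrawing in line 1. Conditionally on the past, Lemma 3.1 gives
$$\mathbb E\|\widehat g_j-\nabla f_\gamma(y_k)\|^2\le4\gamma\delta_j,\qquad \mathbb E\|\widehat g_j-\widehat g_{j-1}\|^2\le36\gamma\delta_j.$$
Averaging $g_k$ over the $B_{k,j}$ gives $\widehat g_J$. So the conditional mean of $e_k$ has norm at most $2\sqrt{\gamma\delta_J}=2\gamma R/K^2$, and
$$\mathbb E\|e_k\|^2\le4\gamma\delta_J+36\gamma\sum_{j=1}^J(\pi_j^{-1}-1)\delta_j\le4\gamma\delta_J+36\gamma\delta_0\sum_{j=1}^J\omega_j\le40\gamma\delta_0.$$
Lemma 3.2 now yields
$$\mathbb Ef_\gamma(x_K)-f^*\le(8+4+5)\frac{\gamma R^2}{K^2}\le\frac\varepsilon4.$$

Since $T_j$ is nondecreasing and $\pi_0=1$, the expected cost of line 2 is at most
$$2K\sum_{j=0}^J\pi_jT_j\le\frac{2KS^2}{\delta_0}=\frac{2S^2}{\delta_J}.$$
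By Markov's inequality, redrawing conditions on an event of probability at least $1/2$. This at most doubles the expectation of the nonnegative variable $f_\gamma(x_K)-f^*$. After the final step, the error is at most $\varepsilon$.

It remains to count samples. Both quantities in the minimum defining $T_j$ exceed one, so the ceiling costs at most a factor two. With $\tau'=R\sqrt{\mu/\delta_J}=K^2\sqrt{\mu/\gamma}\le1088\tau$, we get
$$S\le\frac{CM}{\sqrt\mu}\sum_{i\ge0}\min\{1,2^{-i}\tau'\}\le\frac{CM}{\sqrt\mu}\log(1+\tau).$$
Here and below, $C$ denotes an absolute constant that may change between occurrences. As $1/\delta_J\le C\gamma R^2/\varepsilon^2$, line 2 costs at most $CN_\varepsilon$. So does the final step, because $\sqrt{\gamma/\mu}\,\log(1+\tau)\ge\log(1+\kappa)$ by concavity. □

Theorem 2.2 uses the same outer iteration, and is proved in Part B of the Appendix.

## 4. Lower bound

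**Initial motivation.** Our value function is a sum of $J\asymp\log\tau$ convex functions on orthogonal subspaces, which we call levels. Level $l$ has $4^{J-l}$ hidden directions that must be found in order. The next direction is invisible unless the dual variable is within about $2^{-l}$ of its optimum.

The dual optimum is a random function of $w$. Locating it to this accuracy takes about $4^l$ units of samples, all spent near the current $w$. Each level thus costs $4^J$ units. A packing argument shows that the levels cannot share most of this cost, which gives one factor $J$. The second factor comes from the sum over levels, which multiplies the optimality gap by $\sqrt J$.

Each level is a smoothed version of Nemirovski's function [13]. We hide its directions by a random rotation, as in [4, 18].

### 4.1. The construction

Let $H$ be the Huber function, equal to $0$ for $t\le0$, to $t^2/2$ on $[0,1]$, and to $t-1/2$ for $t\ge1$. Let $\vartheta(t)=H(t-1)-H(-t-1)$, which vanishes on $[-1,1]$. For an integer $K\ge1$, a number $c\ge3$ and $\xi\in\mathbb R^K$, define
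$$g(\xi)=\max_{v\in\Delta_K}\Big\{-\sum_{j=1}^Kv_j(\xi_j+cj)-\frac12\|v\|^2\Big\},\qquad \widetilde g(\xi)=g(\vartheta(\xi_1),\dots,\vartheta(\xi_K)),$$
where $\Delta_K$ is the probability simplex. Put $\chi=\widetilde g-g$. The next three lemmas are proved in Part C of the Appendix.

**Lemma 4.1.** *(a) The function $g$ is convex, $|\chi|\le3/2$, $\|\nabla g\|\le1$ and $\|\nabla\chi\|\le2$. The gradients of $g$ and $\chi$ are $1$-Lipschitz and $3$-Lipschitz, respectively.*

*(b) On the set where $|\xi_i|<1$ for all $i\ge j$, the function $\widetilde g$ does not depend on $\xi_j,\dots,\xi_K$, and $g$ does not depend on $\xi_{j+1},\dots,\xi_K$. On the part of this set where $\xi_i<c-2$ for some $i<j$, the function $g$ does not depend on $\xi_j$ either.*

*(c) We have $g(X\mathbf 1)\le-X$ and $g(\xi)\ge-\|\xi\|/\sqrt K-2cK$. If $|\xi_K|<1$, then $g(\xi)\ge-2cK$.*

The second ingredient is a finite version of the Fourier feature map [17].

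**Lemma 4.2.** *For any $d$ and $\bar R$, there are an integer $n$ and a smooth map $\Psi:\mathbb R^d\to\mathbb R^n$ with $\|\Psi\|=1$, $\|D\Psi\|\le1$ and $\|D^2\Psi\|\le2$, such that*
$$|\langle\Psi(x),\Psi(x')\rangle|\le e^{-\|x-x'\|^2/2}\qquad\text{whenever }\|x\|,\|x'\|\le\bar R.$$

Fix $J\ge1$. For $1\le l\le J$, let $g_l,\widetilde g_l,\chi_l$ be the functions above with
$$K_l=4^{J-l},\qquad c_l=10J\,2^l.$$
Let $U=[U_1,\dots,U_J]$ have orthonormal columns, where $U_l\in\mathbb R^{d\times K_l}$, and write $\xi^l(x)=2^lU_l^\top x$. Let $V\in\mathbb R^{d'\times n}$. Fix a smooth function $q:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

For $x\in\mathbb R^d$ and $b\in\mathbb R^{d'}$ with $\|x\|\le\bar R$ and $\|b\|\le2$, define
$$h(x,b)=\|b-V\Psi(x)\|^2,\qquad \bar f(x)=\sum_{l=1}^J4^{-l}g_l(\xi^l(x)),$$
$$\bar\phi(x,b)=\bar f(x)-C_1h(x,b)+\sum_{l=1}^J4^{-l}\,q\big(4^lh(x,b)\big)\,\chi_l(\xi^l(x)).\tag{4.1}$$
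When $4^lh>1/2$, the last sum replaces $g_l$ by $\widetilde g_l$, which hides the next direction of level $l$.

**Lemma 4.3.** *There are absolute constants $C_1,C_2\ge1$ such that the following hold whenever $\|V\|\le2$.*

*(a) The function $\bar\phi$ is $1$-strongly concave in $b$, and $\max_b\bar\phi(x,b)=\bar f(x)$.*

*(b) The gradient $\nabla\bar\phi$ is $C_2$-Lipschitz and has norm at most $C_2$.*

*(c) $\nabla_b\bar\phi=\beta(x,b)\,(V\Psi(x)-b)$ for a scalar $\beta(x,b)\in[C_1,3C_1]$.*

**Scaling and noise.** Choose
$$J=\max\{1,\lfloor\log_{256}\tau\rfloor\},\qquad \bar R=\frac{\kappa\sqrt J}{16C_22^J},\qquad \lambda=\frac R{\bar R},\qquad \delta=\frac{\gamma\lambda^2}{C_2},\qquad r=\min\Big\{\sqrt{\frac\delta\mu},\frac R2\Big\}.$$
Take $\kappa_0=(192C_2)^2$. Since $\tau\le\kappa$, we have $16^J\le\sqrt\kappa$, and therefore
$$\kappa\ge192C_216^J,\qquad \bar R\ge2\sqrt{C_2}.\tag{4.2}$$
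Let $W$ and $\mathcal A$ be the balls of radii $R$ and $2r$, and set
$$\phi(w,\alpha)=\delta\,\bar\phi(w/\lambda,\alpha/r).$$

Suppose $\|V\|\le2$. By Lemma 4.3, $\phi$ is $\gamma$-weakly convex in $w$ and $\mu$-strongly concave in $\alpha$. Its value function $f(w)=\delta\bar f(w/\lambda)$ is convex. We also have $\delta\max\{\lambda^{-2},r^{-2}\}\le\gamma$. Hence $\nabla\phi$ is $C_2\gamma$-Lipschitz, and
$$\|\nabla\phi\|\le C_2\sqrt{\gamma\delta}=\sqrt{C_2}\,\gamma R/\bar R\le M/2.$$

Let $\zeta=(\zeta^w,\zeta^\alpha)$ have independent components with laws $\mathcal N(0,I_d/d)$ and $\mathcal N(0,I_{d'}/d')$. Set
$$z=\tfrac M4\,\zeta\,\mathbb I_{[\|\zeta\|\le2]},\qquad F(u;z)=\phi(u)+\langle z,u\rangle.$$
The noise has mean zero by symmetry, and (A1)–(A4) hold with $L=C_2\gamma$.

Finally, put $\sigma=12C_1\delta/(rM)$. We will prove the lower bound for every budget
$$N\le\frac{J4^J}{12\sigma^2}.\tag{4.3}$$
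This suffices for Theorem 2.1(ii). Indeed, $\delta=256C_24^J\varepsilon^2/(J\gamma R^2)$, so up to absolute constants
$$\frac{J4^J}{\sigma^2}\asymp\frac{J4^JM^2}{\mu\delta}\min\Big\{1,\frac{\mu R^2}\delta\Big\}\asymp\frac\gamma\mu\,\frac{M^2R^2}{\varepsilon^2}\,J^2\min\{1,J4^{-J}\tau^2\}\asymp N_\varepsilon.$$
For the last relation, note that $J=1$ when $\tau\le256$, while $4^J\le\tau$ and $J\asymp\log\tau$ when $\tau>256$.

### 4.2. What an algorithm can learn

Fix a one-query algorithm with budget $N$. Draw $U$ uniformly among matrices with orthonormal columns. Independently, draw $V$ with i.i.d. $\mathcal N(0,1/d')$ entries. In this subsection the noise is the untruncated vector $\frac M4\zeta_t$.

Write the queries as $(w_t,\alpha_t)=(\lambda x_t,rb_t)$ and the output as $\widehat w=\lambda x_{N+1}$. Put $h_t=h(x_t,b_t)$. The first lemma says that an accurate dual variable requires many earlier queries nearby.

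**Lemma 4.4.** *Fix $d$. With probability tending to one as $d'\to\infty$, uniformly over algorithms and over $U$, we have $\|V\|\le2$ and*
$$h_t>\frac1{2\big(1+\sigma^2\sum_{s<t}e^{-\|x_s-x_t\|^2}\big)}\qquad\text{for all }t\le N.\tag{4.4}$$

*Proof.* Since $n$ is fixed, $V^\top V\to I$ in probability, so $\|V\|\le2$ with probability tending to one. On this event, Lemma 4.3 places the pair $(\nabla_x\bar\phi,\beta)$ in a bounded subset of $\mathbb R^{d+1}$ that does not depend on $d'$.

Modify the oracle by rounding each coordinate of this pair down to a multiple of $1/d'$. The mean of each response moves by $\mathcal O(1/d')$. For $d'\ge d$, the noise has standard deviation at least $M/(4\sqrt{d'})$ in every direction. So the law of each response changes by $\mathcal O(d'^{-1/2})$ in total variation. As $N$ is fixed, it is enough to treat the modified oracle.

Call the sequence of the $N$ rounded pairs the *record*. It has at most $(Cd')^{N(d+1)}$ possible values. For each value, consider the experiment in which the oracle uses these prescribed pairs whatever the queries are. We run all experiments with the same $V$, the same noise and the same internal randomness. The run with the modified oracle then coincides with the experiment indexed by its own record.

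Fix one such experiment, and condition on the internal randomness and on all $\zeta^w_t$. The $w$-components of the responses are now constants. By Lemma 4.3(c), the $\alpha$-component at time $s$ is equivalent, given the query, to
$$Y_s=\sigma_sV\Psi(x_s)+\zeta^\alpha_s,$$
where $\sigma_s\in[0,\sigma]$ is fixed by the record. The query $(x_t,b_t)$ is a function of $Y_1,\dots,Y_{t-1}$.

By Bayes' formula, given these observations the rows of $V$ are independent Gaussian vectors with covariance $\Sigma_t/d'$, where
$$\Sigma_t^{-1}=I+\sum_{s<t}\sigma_s^2\,\Psi(x_s)\Psi(x_s)^\top.$$
So $V\Psi(x_t)$ is conditionally Gaussian with covariance $v_tI_{d'}/d'$, where $v_t=\Psi(x_t)^\top\Sigma_t\Psi(x_t)$. The Cauchy–Schwarz inequality and Lemma 4.2 give
$$v_t\ge\frac1{\Psi(x_t)^\top\Sigma_t^{-1}\Psi(x_t)}\ge\frac1{1+\sigma^2\sum_{s<t}e^{-\|x_s-x_t\|^2}}.$$

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure [1]. Therefore $\Pr(h_t\le v_t/2)$ is at most the probability that a chi-square variable with $d'$ degrees of freedom is at most $d'/2$. This probability is at most $e^{-d'/16}$. A union bound over $t$ and over the polynomially many records completes the proof. □

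Next we count the directions that have been found. Define counters $k_l(t)$ with $k_l(0)=0$. Say that level $l$ *advances* at time $t$ if
$$k_l(t-1)<K_l,\qquad 4^lh_t\le\tfrac12,\qquad \xi^l_i(x_t)\ge c_l-2\ \text{ for all }i\le k_l(t-1).\tag{4.5}$$
In that case put $k_l(t)=k_l(t-1)+1$. Otherwise put $k_l(t)=k_l(t-1)$.

**Lemma 4.5.** *With probability tending to one as $d\to\infty$, uniformly over algorithms and over $d'$ and $V$,*
$$|\xi^l_i(x_t)|<1\qquad\text{for all }t\le N+1,\ \text{all }l,\ \text{and all }i>k_l(t-1).\tag{4.6}$$

*Proof.* Condition on $V$, the noise and the internal randomness. Consider a modified oracle that answers query $t$ using the function obtained from (4.1) by replacing every $\xi^l_i$ with $i>k_l(t)$ by zero.

In the modified run, expose the $i$-th column of $U_l$ when $k_l$ reaches $i$. Since $h$ does not involve $U$, the point $x_t$ and the decisions (4.5) at time $t$ depend only on the columns exposed before time $t$. Given these columns, every other column is uniform on the unit sphere of their orthogonal complement. This complement has dimension at least $d-4^J$.

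By Chebyshev's inequality, each condition in (4.6) fails with probability at most $4^J\bar R^2/(d-4^J)$. There are at most $(N+1)4^J$ conditions. So (4.6) holds for the modified run with probability tending to one.

On this event the modified oracle gives the true answers. To see this, write the contribution of level $l$ to (4.1) as
$$4^{-l}\big[(1-q(4^lh))\,g_l+q(4^lh)\,\widetilde g_l\big].$$
If $k_l(t-1)=K_l$, it has not been modified. Otherwise let $j=k_l(t-1)+1$. By Lemma 4.1(b), near the query this contribution is unchanged when all $\xi^l_i$ with $i>j$ are set to zero.

If level $l$ does not advance, then either $q(4^lh)=1$ near the query, or $\xi^l_i<c_l-2$ near the query for some $i<j$. In both cases Lemma 4.1(b) allows us to set $\xi^l_j$ to zero as well. By induction on $t$, the two runs coincide. □

### 4.3. Proof of Theorem 2.1(ii)

Let $N$ satisfy (4.3). Choose first $d$ and then $d'$ so large that, with probability at least $1/2$, the following all hold: $\|V\|\le2$, (4.4), (4.6), and $\|\zeta_t\|\le2$ for all $t\le N$. On this event, truncating the noise does not change the run. We show that the event forces $f(\widehat w)-f^*\ge4\varepsilon$.

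*Step 1: each advance needs many nearby queries.* Suppose that level $l$ advances at time $t$. By (4.4) and (4.5),
$$\sigma^2\sum_{s<t}e^{-\|x_s-x_t\|^2}>4^l-1.$$
By (4.3), the queries at distance at least $2J$ from $x_t$ contribute at most $\sigma^2Ne^{-4J^2}\le1$ to the left side. So the open ball of radius $2J$ about $x_t$ contains at least $(4^l-2)/\sigma^2\ge4^l/(2\sigma^2)$ queries, counted with multiplicity. We call it a *ball of level $l$*.

*Step 2: balls of the same level are far apart.* Suppose that level $l$ advances at times $t<t'$, and let $j=k_l(t)$. Then $|\xi^l_j(x_t)|<1$ by (4.6), and $\xi^l_j(x_{t'})\ge c_l-2$ by (4.5). Hence
$$\|x_t-x_{t'}\|\ge2^{-l}(c_l-3)\ge8J.$$
It follows that any open ball of radius $2J$ meets at most one ball of level $l$.

*Step 3: few levels are completed.* Call level $l$ *complete* if $k_l(N)=K_l$. For each complete level $l$, discard those of its $K_l$ balls that meet a ball of a level $l'>l$. By Step 2, at most $\sum_{l'>l}K_{l'}<K_l/3$ are discarded.

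The remaining balls of all complete levels are pairwise disjoint. By Step 1, each complete level therefore accounts for at least
$$\frac23K_l\cdot\frac{4^l}{2\sigma^2}=\frac{4^J}{3\sigma^2}$$
queries of its own. By (4.3), at most $J/4$ levels are complete.

*Step 4: the optimality gap.* Let $x=x_{N+1}$. For every level, Lemma 4.1(c) gives
$$4^{-l}g_l(\xi^l(x))\ge-2^{-J}\|U_l^\top x\|-20J4^J8^{-l}.$$
For an incomplete level, (4.6) gives $|\xi^l_{K_l}(x)|<1$, so the first term on the right can be omitted. Summing over $l$ and applying the Cauchy–Schwarz inequality to the complete levels, we obtain
$$\bar f(x)\ge-\tfrac12\,2^{-J}\bar R\sqrt J-3J4^J.$$

The point $x^\circ=\sum_l\bar R\,(JK_l)^{-1/2}U_l\mathbf 1$ has norm $\bar R$, and Lemma 4.1(c) gives $\bar f(x^\circ)\le-2^{-J}\bar R\sqrt J$. By (4.2), $3J4^J\le\frac142^{-J}\bar R\sqrt J$. Consequently
$$f(\widehat w)-f^*\ge\frac\delta4\,2^{-J}\bar R\sqrt J=\frac{\gamma R^2\sqrt J}{4C_22^J\bar R}=4\varepsilon.$$
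Averaging shows that some pair $(U,V)$ with $\|V\|\le2$ gives error at least $2\varepsilon$. □

## 5. Conclusion

We determined how far the global convergence theorem of [21] can be improved under assumptions (A1)–(A4). In unrestricted dimension, the optimal rate is $\log N/\sqrt N$ with one gradient per sample and $1/\sqrt N$ with two. In the first case, the dependence on $\gamma,\mu,M,R$ is also sharp.

Several questions remain. Our hard instances have Lipschitz gradients, but their second derivatives oscillate on ever smaller scales, and we do not know the weakest extra regularity that removes the logarithm. Their dimension is very large, so the optimal rate in a prescribed dimension is not settled here. We have also not determined the optimal dependence on $\gamma/\mu$ for two-query algorithms.

## Appendix

Write $G(u;z)=(\nabla_wF,\nabla_aF,-\nabla_\alpha F)$ and $G(u)=\mathbb E_zG(u;z)$. Put $G_y(u)=G(u)+(2\gamma(w-y),0,0)$. By (A1),
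$$\langle G_y(u)-G_y(u'),u-u'\rangle\ge\gamma\|w-w'\|^2+\mu\|a-a'\|^2+\mu\|\alpha-\alpha'\|^2.\tag{A.1}$$

### A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Run projected stochastic descent-ascent on $\Phi_y$ from $u_1=0$ with stepsizes $\eta_t$. Let $D_t=\mathbb E\|u_t-u^*(y)\|^2$. The saddle point satisfies $\langle G_y(u^*(y)),u-u^*(y)\rangle\ge0$ on $\Omega$. Together with (A.1) and $\mu\le\gamma$, this gives
$$D_{t+1}\le(1-\mu\eta_t)D_t-\eta_t\gamma\,\mathbb E\|w_t-p(y)\|^2+25M^2\eta_t^2.$$

Take first $\eta_t=R/(M\sqrt T)$. Summing and using $D_1\le3R^2$, we find that the uniform average $\bar w$ of $w_1,\dots,w_T$ satisfies $\gamma\,\mathbb E\|\bar w-p(y)\|^2\le28MR/\sqrt T$.

Take next $\eta_t=2/(\mu(t+1))$. Then
$$t\gamma\,\mathbb E\|w_t-p(y)\|^2\le\frac\mu2\big[t(t-1)D_t-t(t+1)D_{t+1}\big]+\frac{50M^2}\mu.$$
This telescopes, so the average with weights proportional to $t$ achieves the bound $100M^2/(\mu T)$. The procedure uses the better of the two choices. □

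*Proof of Lemma 3.2.* Let $A_k=k(k+1)/2$ and $\Delta_k=s_k-s_{k-1}$. Then $x_k-y_k=\theta_k\Delta_k$ and $A_k\theta_k^2\le2$. Smoothness and convexity give
$$A_kf_\gamma(x_k)\le A_{k-1}f_\gamma(x_{k-1})+k\big[f^*+\langle\nabla f_\gamma(y_k),s_k-w^*\rangle\big]+2\gamma\|\Delta_k\|^2.$$
The projection step gives
$$k\langle g_k,s_k-w^*\rangle\le4\gamma\big(\|s_{k-1}-w^*\|^2-\|s_k-w^*\|^2-\|\Delta_k\|^2\big).$$
Finally, $-k\langle e_k,\Delta_k\rangle\le2\gamma\|\Delta_k\|^2+k^2\|e_k\|^2/(8\gamma)$. Adding these inequalities and summing over $k$ proves the lemma. □

### B. Proof of Theorem 2.2

In this part, constants may depend on $\gamma,\mu,L,M,R$. We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

The operator $G_y$ is $\mu$-strongly monotone and $(L+2\gamma)$-Lipschitz. For $\eta=\mu/(L+2\gamma)^2$, the map $u\mapsto\mathbf{Proj}_\Omega(u-\eta G_y(u))$ is therefore a contraction with some factor $\rho\in(0,1)$ and fixed point $u^*(y)$. Strong monotonicity also shows that $u^*(y)$ is $(2\gamma/\mu)$-Lipschitz in $y$. The iteration (3.1) always satisfies $\|y_{k+1}-y_k\|\le8R/(k+1)$.

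**The algorithm.** Fix $K\ge2$, and let $I$ be the least integer with $\rho^I\le1/K$. Run (3.1) for $K$ steps. At step $k$, start from $u_{k,0}=u_{k-1,I}$, with $u_{1,0}=0$, and compute
$$u_{k,i+1}=\mathbf{Proj}_\Omega\Big(u_{k,i}-\eta\big[\widehat G_{k,i}+(2\gamma(w_{k,i}-y_k),0,0)\big]\Big),\qquad0\le i<I.$$
Then use $g_k=2\gamma(y_k-w_{k,I})$. The estimates $\widehat G_{k,i}$ are defined as follows, with a constant $B$ to be chosen.

- If $k$ is a power of two, including $k=1$, then $\widehat G_{k,0}$ is the average of $G(u_{k,0};z)$ over $\lceil8M^2K^2k^2\rceil$ fresh samples. Otherwise $\widehat G_{k,0}=\widehat G_{k-1,I}$.
- The estimate $\widehat G_{k,i+1}$ is $\widehat G_{k,i}$ plus the average of $G(u_{k,i+1};z)-G(u_{k,i};z)$ over $\lceil B\rho^iK^2k\rceil$ fresh samples.

These steps use $\mathcal O(K^4)$ samples in total, each at no more than two points.

**The analysis.** We claim that, for large enough $B$,
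$$\|\widehat G_{k,i}-G(u_{k,i})\|_2\le\frac1{Kk}\qquad\text{for all }k,i.\tag{B.1}$$
We argue by induction in the order of computation. Let $d_{k,i}=\|u_{k,i}-u^*(y_k)\|_2$. As long as (B.1) holds, $d_{k,i+1}\le\rho d_{k,i}+\eta/(Kk)$, and hence
$$d_{k,i}\le\rho^id_{k,0}+\frac C{Kk}.$$
Since $\Omega$ is bounded, this gives $d_{k,I}\le C/K$. The bound on $\|y_{k+1}-y_k\|$ then gives $d_{k+1,0}\le C/(k+1)$. Substituting back and using $\rho^i\ge\rho/K$, we obtain
$$d_{k,i}\le\frac{C\rho^i}k,\qquad\|u_{k,i+1}-u_{k,i}\|_2\le\frac{C\rho^i}k,\tag{B.2}$$
with $C$ independent of $B$. The second bound uses (B.1) only up to the index $(k,i)$.

Let $k_0$ be the power of two with $k_0\le k<2k_0$. The estimation error since the reset at $k_0$ is a sum of martingale differences. By (A4) and (B.2), the update from $(k,i)$ to $(k,i+1)$ has variance at most $C\rho^i/(BK^2k^3)$. So the mean squared error is at most
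$$\frac1{8K^2k_0^2}+\frac C{BK^2k_0^2}\le\frac1{4K^2k_0^2}\le\frac1{K^2k^2}$$
once $B\ge8C$. This proves (B.1).

By (B.2), $\|e_k\|_2\le2\gamma d_{k,I}\le C/(Kk)$. Lemma 3.2 then yields $\mathbb Ef_\gamma(x_K)-f^*\le C/K^2$. Taking $K$ of order $\varepsilon^{-1/2}$ and applying the final step completes the proof. □

### C. Proofs of Lemmas 4.1–4.3

*Proof of Lemma 4.1.* The function $g$ is a maximum of affine functions, so it is convex. Its gradient is $-v$, where $v$ is the projection of $(-\xi_j-cj)_j$ onto $\Delta_K$. Thus $\nabla g$ is $1$-Lipschitz and has $\ell_1$-norm one. Moreover, $|\vartheta(t)-t|\le3/2$, $0\le\vartheta'\le1$, and $\vartheta'$ is $1$-Lipschitz. These facts and the chain rule give (a).

The projection has the form $v_j=(-\xi_j-cj-\nu)_+$ for some $\nu\in\mathbb R$, and every $v_i$ is at most one. Therefore
$$v_j>0\quad\Longrightarrow\quad\xi_i>\xi_j+c(j-i)-1\ \text{ for all }i.$$
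In particular, if $|\xi_j|<1$ and $v_j>0$, then $\xi_i>c-2\ge1$ for all $i<j$. This gives the statements about $g$ in (b). The statement about $\widetilde g$ holds because $\vartheta=0$ on $[-1,1]$.

The upper bound in (c) is immediate from the definition. The two lower bounds follow by taking $v$ to be the uniform vector and the last vertex of the simplex, respectively. □

*Proof of Lemma 4.2.* Fix an integer $k\ge4\bar R^2$. Let $\omega\in\mathbb R^d$ have independent coordinates, each a sum of $k$ independent random signs divided by $\sqrt k$. Regard
$$\Psi(x)=(\cos\langle\omega,x\rangle,\ \sin\langle\omega,x\rangle)$$
as an element of the finite-dimensional space of $\mathbb R^2$-valued functions of $\omega$, with the $L^2$ inner product.

Clearly $\|\Psi\|=1$. The derivative bounds follow from $\mathbb E\langle\omega,e\rangle^2=1$ and $\mathbb E\langle\omega,e\rangle^4\le3$ for unit vectors $e$. Finally,
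$$\langle\Psi(x),\Psi(x')\rangle=\prod_{i=1}^d\cos^k\Big(\frac{x_i-x_i'}{\sqrt k}\Big),$$
and $0\le\cos t\le e^{-t^2/2}$ for $|t|\le1$. □

*Proof of Lemma 4.3.* The map $(x,b)\mapsto b-V\Psi(x)$ has norm at most $4$, first derivative at most $3$, and second derivative at most $4$. Hence $\|\nabla h\|\le6\sqrt h$ and $\|\nabla^2h\|\le50$.

Put $Q_l=q(4^lh)$ and $X_l=4^{-l}\chi_l(\xi^l(x))$. The derivatives of $Q_l$ vanish outside the set $\{1/4\le4^lh\le1/2\}$, and these sets are disjoint for different $l$. On that set,
$$\|\nabla Q_l\|\le C2^l,\qquad\|\nabla^2Q_l\|\le C4^l.$$
By Lemma 4.1(a), $|X_l|\le C4^{-l}$ and $\|\nabla X_l\|\le C2^{-l}$.

Along a line with direction $e=(e_x,e_b)$, we have $|X_l''|\le3\|U_l^\top e_x\|^2$ almost everywhere. The second derivative of $P=\sum_lQ_lX_l$ along this line is
$$\sum_l\big(Q_l''X_l+2Q_l'X_l'\big)+\sum_lQ_lX_l''.$$
The first sum has at most one nonzero term, which is at most $C\|e\|^2$ in absolute value. The second is at most $3\|e\|^2$ in absolute value, because the blocks $U_l$ are orthogonal. So $\nabla P$ is Lipschitz with an absolute constant $C_P$, whatever the value of $J$. It is also bounded by an absolute constant. The same orthogonality shows that $\nabla\bar f$ is $1$-Lipschitz, and $\|\nabla\bar f\|\le1$.

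Choose $C_1\ge\max\{C_P+1,\ 3\|q'\|_\infty\}$. Then $\bar\phi=\bar f-C_1h+P$ is $1$-strongly concave in $b$, and (b) holds for a suitable absolute constant $C_2$. Differentiating in $b$ gives (c), with
$$\beta=2C_1-2\sum_lq'(4^lh)\,\chi_l(\xi^l(x)),$$
since at most one term of the sum is nonzero. The point $b=V\Psi(x)$ is feasible and stationary, so it is the maximizer. At this point $h=0$ and $P=0$, so the maximum equals $\bar f(x)$. □
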